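\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Sequential Strategic Screening via One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani found, in closed form, the cheapest way for a strategic agent to pass two linear tests in sequence. We prove their theorem in full by applying the Cauchy--Schwarz inequality to each of the agent's two moves. The resulting inequality covers both cases of the theorem and every angle between the tests. It needs no calculus, no reflection, and no reduction to paths that stop on the decision boundaries.

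We also revisit their theorem that raising all thresholds by the manipulation budget is an optimal defense. For simultaneous tests we prove it in a few lines, without the general position hypothesis. For sequential tests it is false as stated; we give two counterexamples and prove a corrected version.
\end{abstract}

\section{Introduction}

An applicant for a job or a loan often faces several tests, and can adjust how she appears before each one. If the tests come one after another, she never has to satisfy all of them at the same moment. \citet{cohen} modeled this situation and showed that ``zig-zagging'' from test to test can be far cheaper than moving to a point that passes them all.

Their central result on the agent's side is a formula for the optimal strategy against two linear tests in the plane (their Theorem~3.7; we use the numbering of the arXiv version). It determines when the agent should head for the point where the two boundaries meet, what she should do otherwise, and what she pays. This is the main theorem that we reprove. On the firm's side, their Theorem~4.4 asserts that a ``conservative'' defense maximizes true positives subject to having no false positives.

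\paragraph{Our Contributions.}
In Section~\ref{sec:response} we give a complete proof of the closed form. The idea is to measure progress in the direction $u$ of the first move of the proposed path. This direction is a nonnegative combination of the two normals, with weight at most one on the second. That fact alone bounds the cost of every competing path from below.

In Section~\ref{sec:defense} we turn to the conservative defense. We prove the simultaneous half of Theorem~4.4 under weaker hypotheses and against arbitrary, possibly nonlinear, competitors. We do not prove the sequential half as stated, because it is false. We prove it for a firm that may change only the thresholds of tests with linearly independent normals, and we show that neither restriction can simply be removed.

\paragraph{Related Work.}
Two lines of work are relevant. The first is strategic classification \citep{hardt}, where we know of two arguments for the closed form. \citet{cohen} reduce to a function of one variable, justifying the reduction by a figure, and then compare its critical point with its endpoints. \citet[Section~3]{qiu} explain the zig-zag case by reflecting the agent in the first boundary, and present this as geometric intuition. We compare these arguments with ours after the proof. Qiu and Shan also sharpen the comparison of sequential and simultaneous defenses (their Proposition~1), and they already point out that parallel shifts of the tests need not be optimal (their footnote~13). Example~\ref{ex:quadrant} is an explicit instance of that observation.

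The second line concerns shortest paths that visit convex sets in order \citep{dror}. Conic formulations and duality for such problems are known \citep{polishchuk,marcucci}. Our inequality is an instance of weak duality \citep[Chapter~5]{boyd}, and we claim only the explicit certificate and the proof it gives. Likewise, the key step in Section~\ref{sec:defense} is the standard description of the Minkowski difference of a polyhedron and a ball \citep[Section~3.1]{schneider}. None of our proofs relies on a cited result.

\section{The Model}

We use the model of \citet{cohen}. An agent is a point $x\in\R^d$, and $\norm{\cdot}$ is the Euclidean norm. The firm has linear tests $h_i(x)=\ind{w_i^\top x\ge b_i}$ for $i\in[k]$, with $\norm{w_i}=1$. An agent is \emph{qualified} if her unmanipulated features pass every $h_i$.

\begin{definition}[Manipulation: Sequential]
A path $x=x^{(0)}\to x^{(1)}\to\dots\to x^{(k)}$ is \emph{feasible} if $x^{(i)}$ passes the $i$-th test for each $i\in[k]$. Its \emph{cost} is $\sum_{i=1}^k\norm{x^{(i)}-x^{(i-1)}}$. A \emph{best response} is a feasible path of least cost.
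\end{definition}

\begin{definition}[Manipulation: Conjunction]
When the tests are simultaneous, a move $x\to z$ is \emph{feasible} if $z$ passes all of them. Its \emph{cost} is $\norm{z-x}$.
\end{definition}

For a unit vector $w$, let $d_w(x)=\max\{0,-w^\top x\}$ be the distance from $x$ to the half-space $\{y:w^\top y\ge0\}$. Let $P_w(x)=x+d_w(x)\,w$ be the nearest point of that half-space.

\section{Best Response of an Agent to Two Tests}\label{sec:response}

\subsection{The Closed-Form Characterization}

Take two non-parallel tests in the plane, with the origin where their boundaries meet. Two situations are immediate, since any feasible path costs at least $\max\{d_{w_1}(x),d_{w_2}(x)\}$. If $x$ passes $h_1$, she waits and then moves to $P_{w_2}(x)$. If $P_{w_1}(x)$ passes $h_2$, she moves there and stays. The theorem covers all other agents. We read $|\tan(\pi/2)|$ as $+\infty$.

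\begin{theorem}[Cohen et al., Theorem 3.7]\label{thm:main}
Let $h_i(x)=\ind{w_i^\top x\ge0}$ for $i=1,2$, where $w_1,w_2\in\R^2$ are unit vectors with $w_1^\top w_2=-\cos\theta$ and $0<\theta<\pi$. Let $x\in\R^2$ satisfy $h_1(x)=0$ and $h_2(P_{w_1}(x))=0$. Put $\delta=d_{w_1}(x)$ and $r=\norm{P_{w_1}(x)}$.
\begin{enumerate}
\item If $|\tan\theta|>r/\delta$, then $x^{(1)}=x^{(2)}=0$ is a best response, of cost $\norm{x}$.
\item If $|\tan\theta|\le r/\delta$, then
\[
x^{(1)}=\Big(1-\frac{\delta}{r}|\tan\theta|\Big)P_{w_1}(x),\qquad x^{(2)}=P_{w_2}(x^{(1)})
\]
is a best response, of cost $\delta|\cos\theta|+r\sin\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose orthonormal coordinates with $w_1=(0,1)$ and $w_2=(\sin\theta,-\cos\theta)$. The hypotheses then say that $x=(-r,-\delta)$ with $r,\delta>0$. Both proposed paths are feasible. The first costs $\norm{x}$. The second has $x^{(1)}=(\delta|\tan\theta|-r,\,0)$, so it costs
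\[
\frac{\delta}{|\cos\theta|}+(r-\delta|\tan\theta|)\sin\theta=\delta|\cos\theta|+r\sin\theta .
\]

Let $u=(r,\delta)/\norm{x}$ in Case~1 and $u=(\sin\theta,|\cos\theta|)$ in Case~2, so that the claimed cost is $-u^\top x$. In both cases $u$ is a unit vector with positive entries and $u_1/u_2\le|\tan\theta|$. Hence $u_1\le\sin\theta$ and $u_2\ge|\cos\theta|$, and so
\[
u=\mu w_1+\lambda w_2,\qquad\text{where}\quad \lambda=\frac{u_1}{\sin\theta}\in(0,1],\quad \mu=u_2+\lambda\cos\theta\ge0 .
\]
By Cauchy--Schwarz, every feasible path $x\to y\to z$ satisfies
\begin{equation}\label{eq:key}
\begin{aligned}
\norm{y-x}+\norm{z-y}&\ \ge\ u^\top(y-x)+\lambda w_2^\top(z-y)\\
&\ =\ -u^\top x+\mu\,w_1^\top y+\lambda\,w_2^\top z\ \ge\ -u^\top x .
\end{aligned}
\end{equation}
Thus the proposed path is optimal.
\end{proof}

\subsection{Uniqueness and Comparison with Earlier Arguments}

Inequality~\eqref{eq:key} also identifies all best responses. Equality forces $y$ to lie on the ray from $x$ in direction $u$, and an optimal $z$ must be $P_{w_2}(y)$. If $\mu>0$, equality also forces $w_1^\top y=0$, so the best response is unique. We have $\mu=0$ only in Case~2 with $\theta>\pi/2$. There $u=w_2$, the optimal path is a straight segment, and the agent may take the first test at any point between $x^{(1)}$ and $x^{(2)}$.

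Both earlier arguments begin by placing $y$ on the boundary of $h_1$, a step that needs its own justification. The proof of \citet{cohen} further confines $y$ to a segment of that boundary, differentiates, and compares three candidates. The reflection argument of \citet{qiu} replaces $x$ by its mirror image $(-r,\delta)$ and straightens the path. The distance from this image to the positive region of $h_2$ is $\max\{0,\,r\sin\theta+\delta\cos\theta\}$. This is the true cost in Case~2 with $\theta<\pi/2$, but it is strictly too small throughout Case~1 and whenever $\theta>\pi/2$. A full proof by reflection therefore needs further arguments for those situations. Inequality~\eqref{eq:key} applies directly to every feasible path, and its bound is attained in every case.

\section{Defenses Without False Positives}\label{sec:defense}

Now give each agent a total budget $\tau>0$, and let the firm replace its tests by others. Qualification is still determined by $h_1,\dots,h_k$.

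\subsection{The Conservative Defense}

\begin{definition}[Safe and Conservative Defenses]
A \emph{defense} is a list of tests, deployed as a conjunction or in sequence. It \emph{accepts} an agent if she has a feasible manipulation of cost at most $\tau$. It is \emph{safe} if it accepts only qualified agents. The \emph{conservative defense} consists of the tests $\tilde h_i(x)=\ind{w_i^\top x\ge b_i+\tau}$.
\end{definition}

Linear tests are in \emph{general position} if each boundary hyperplane meets their common positive region in a set of dimension $d-1$. Theorem~4.4 of \citet{cohen} assumes this of $h_1,\dots,h_k$. It asserts that, in both settings, the conservative defense maximizes true positives among safe defenses made of $k$ linear tests. The next theorem compares sets of accepted agents, so its conclusions hold for every distribution of agents.

\begin{theorem}\label{thm:defense}
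For any linear tests $h_1,\dots,h_k$, the conservative defense is safe in both settings. Moreover:
\begin{enumerate}
\item In either setting, it accepts every agent accepted by any safe conjunction of tests, linear or not.
\item In the sequential setting, it accepts every agent accepted by a safe sequence $g_i(x)=\ind{w_i^\top x\ge t_i}$, $i\in[k]$, provided that the boundary of each $g_i$ contains a point passing all of $g_1,\dots,g_k$.
\end{enumerate}
The proviso holds if the $g_i$ are in general position. If $w_1,\dots,w_k$ are linearly independent, it holds for all thresholds $t_i$.
\end{theorem}

\begin{proof}
Suppose the conservative defense accepts $x$. For each $i$, some point $z$ with $\norm{z-x}\le\tau$ passes $\tilde h_i$, so $w_i^\top x\ge w_i^\top z-\tau\ge b_i$. This proves safety.

Now let $z$ pass all the tests of some safe defense. The agent $z-\tau w_i$ can move to $z$ and stay there, so she is accepted and hence qualified. Therefore
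\begin{equation}\label{eq:erode}
w_i^\top z\ge b_i+\tau\qquad\text{for every } i\in[k].
\end{equation}
So $z$ passes every $\tilde h_i$, which proves Part~1. For Part~2, take $z$ on the boundary of $g_i$. Then \eqref{eq:erode} gives $t_i\ge b_i+\tau$, so every path feasible for the $g_i$ is feasible for the $\tilde h_i$.

General position gives the proviso by definition. With independent normals, a solution of the system $w_i^\top z=t_i$, $i\in[k]$, lies on all the boundaries at once.
\end{proof}

As in the original proof, ``no false positives'' means here that no unqualified point is accepted. For a distribution of full support, one may instead ask that false positives have probability zero. Theorem~\ref{thm:defense} is unchanged: if \eqref{eq:erode} failed for some $i$, then $\{x:\norm{x-z}<\tau,\ w_i^\top x<b_i\}$ would be a nonempty open set of false positives.

\subsection{Counterexamples in the Sequential Case}

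Part~1 contains the conjunction half of the original theorem. Each example below refutes its sequential half. In both, $d=k=2$ and the original tests are in general position.

\begin{example}[Changing a Threshold]\label{ex:strip}
Let $h_1(x)=\ind{x_1\ge0}$, $h_2(x)=\ind{x_1\le1}$ and $\tau=2$. The conservative defense demands $x_1\ge2$ and then $x_1\le-1$. This costs at least $3$, so nobody is accepted.

Suppose the firm demands $x_1\ge1/2$ and then $x_1\le-1$. The least cost is now $|x_1-1/2|+3/2$, which is at most $2$ exactly when $0\le x_1\le1$. This defense accepts precisely the qualified agents.
\end{example}

\begin{example}[Changing a Normal]\label{ex:quadrant}
Let $h_1(x)=\ind{x_2\ge0}$, $h_2(x)=\ind{x_1\ge0}$ and $\tau=1$. Consider the sequence
\[
g_1(x)=\ind{x_2\ge x_1},\qquad g_2(x)=\tilde h_2(x)=\ind{x_1\ge1}.
\]
It is safe. Indeed, a feasible path $x\to y\to z$ of cost at most $1$ has $x_1\ge z_1-1\ge0$. Since $y_2\ge y_1$, it also has
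\[
1\le z_1\le(z_1-y_1)+(y_2-x_2)+x_2\le1+x_2,
\]
so $x_2\ge0$. This defense accepts every agent in the triangle $T=\{x:0\le x_1\le x_2\le1/4\}$, since such an agent can wait and then move to $(1,x_2)$.

The conservative defense, in either order, rejects all of $T$. Each coordinate must travel at least $3/4$, so a feasible path has $\ell_1$ length at least $3/2$ and Euclidean length at least $3/(2\sqrt2)>1$. Hence $(g_1,g_2)$ has strictly more true positives under any distribution that gives $T$ probability above $1/2$. This includes distributions of full support.
\end{example}

The original proof ends by asserting that replacing a test of a safe defense by its conservative counterpart cannot lower the true positive rate. Replacing $g_1$ by $\tilde h_1$ in Example~\ref{ex:quadrant} shows that this step fails.

\section{Discussion}

The closed form for two tests follows from one linear lower bound on the cost of a path, and the optimality of the conservative conjunction follows from looking at the agents $z-\tau w_i$. In the sequential setting, \eqref{eq:erode} shows that a safe defense can beat the conservative one only through agents who cannot afford any point passing all its tests at once. Our examples show that such agents can make up the whole population. We do not determine the best sequential defense for a given distribution when the firm may choose arbitrary linear tests.

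\end{document}
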